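# Multiply Balanced Mapping and the Load Threshold of Metric Quadratic Assignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiply Balanced $k$-Partitioning asks to spread the $n$ vertices of a graph over $k$ machines, balancing $d$ weight functions at once while cutting little edge capacity. We study the version in which the machines form an arbitrary metric space, an edge is charged by the distance it spans, and weights may depend on the machine. With a single unit weight and $k=n$, this is the Minimum Metric Quadratic Assignment problem. We ask how far the machines must be overloaded before the cost can be approximated.

We give a randomized polynomial-time algorithm that overloads machines by a factor $O(\log^2 kd)$ and pays $O(\log^3 nkd)$ times the cost of the best solution without overload. For Metric Quadratic Assignment the load is $O(\log^2 n)$, and quasi-polynomial time reduces it to $O(\log^2 n/\log\log n)$. The latter bound is optimal under the randomized Exponential Time Hypothesis: with load $o(\log^2 n/\log\log n)$, no quasi-polynomial-time algorithm achieves even an exponential cost ratio.

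For machines arranged in a hierarchy of height $h$, our overload is $O(h\log kd)$. Unless NP has randomized quasi-polynomial-time algorithms, this is optimal up to a constant already for identical machines and $h=\Theta(\log^\zeta d)$, for every fixed $0<\zeta<1$.

## 1 Introduction

Balanced graph partitioning models the placement of communicating tasks on $k$ machines. Vertices are tasks, edge capacities are traffic, and one seeks an even distribution of the tasks with little traffic between machines. Exact balance rules out any finite approximation factor unless P = NP [2]. Algorithms are therefore judged by two numbers: the factor by which they overload a machine, and the factor by which they exceed the optimal cost. Overload $2$ suffices for cost ratio $O(\sqrt{\log n\log k})$ [16].

Amir, Ficler, Krauthgamer, Roditty and Sar Shalom [1] observed that tasks consume several resources, and asked for balance under $d$ weight functions simultaneously. They obtained overload $O(d)$. Makarychev and Makarychev [17] obtained overload $O(d)$ with machine-dependent weights. If edges are ignored, what remains is Vector Scheduling. There, overload $O(\log d/\log\log d)$ is attainable [14], and $(\log d)^{1-\epsilon}$ is not, under a standard complexity assumption [23].

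These partitioning problems charge the same price for traffic between any two machines. In a distributed system the price depends on where the two machines are. This leads to the following problem.

**Definition 1.** *An instance of* MULTIPLY BALANCED MAPPING *consists of a graph $G=(V,E)$ on $n$ vertices with capacities $c:E\to\mathbb R_{\ge0}$, a metric $\rho$ on a set $M$ of $k\ge 2$ machines, and weights $w_1,\dots,w_d:V\times M\to\mathbb R_{\ge0}$. For a map $f:V\to M$ let*
$$\mathrm{load}(f)=\max_{i\in M,\ j\le d}\ \sum_{v:f(v)=i}w_j(v,i),\qquad \mathrm{cost}(f)=\sum_{uv\in E}c(uv)\,\rho(f(u),f(v)).$$
*We seek a cheapest map of load at most $1$.*

The machines are *identical* if $w_j(v,i)=k\,w_j(v)/w_j(V)$ for vertex weights $w_j(v)$. Load $1$ then means perfect balance under every $w_j$. Identical machines at pairwise distance $1$ give the problem of [1]. Another special case is classical.

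**Definition 2.** METRIC QUADRATIC ASSIGNMENT *is the case $k=n$, $d=1$, $w_1\equiv1$. Thus we seek a cheapest bijection from a graph to a metric space, and the load of a map is the largest number of vertices on one point.*

Metric Quadratic Assignment has no constant-factor approximation unless P = NP [20]. Without load constraints, mapping a graph into a metric is the Metric Labeling problem of Kleinberg and Tardos [15]. Naor and Schwartz [18] added load constraints for the uniform metric. Andrews, Hajiaghayi, Karloff and Moitra [3] added them for general metrics. They gave an $O(\log n)$-approximation for constant $k$, and showed, under a complexity assumption, that any finite cost ratio requires overload $(\log k)^{1/2-\epsilon}$. For one weight function and identical machines in a regular hierarchy of height $h$, overload $O(h)$ and cost ratio $O(\log n)$ are known [12,22]. We know of no published polynomial-time algorithm for general metrics in which both factors are polylogarithmic, and of no superlogarithmic lower bound on the overload.

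## 2 Bicriteria Approximations and Our Results

We assume that a map of load at most $1$ exists, and let OPT be the least cost of such a map. This is the benchmark of [17]. The benchmark of [1] is different, as it optimizes for each weight function separately. All numbers are rational and written in binary. We write $\log kd$ for $\log(kd)$.

**Definition 3.** *A* $(\nu,\alpha)$-bicriteria approximation *is an algorithm that, with probability at least $1/2$, returns a map of load at most $\nu$ and cost at most $\alpha\,\mathrm{OPT}$.*

**Definition 4.** *A* hierarchy of height $h$ *is a rooted tree of height $h$ with leaf set $M$, whose internal nodes $b$ carry positive labels $\Delta(b)$ that do not increase away from the root. The distance between two distinct machines is the label of their lowest common ancestor.*

### 2.1 Our Results

**Theorem 1.** *Multiply Balanced Mapping has the following randomized $(\nu,\alpha)$-bicriteria approximations.*

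| metric | time | $\nu$ | $\alpha$ |
|---|---|---|---|
| hierarchy of height $h$ | polynomial | $O(h\log kd)$ | $O(h\log nkd)$ |
| arbitrary | polynomial | $O(\log^2 kd)$ | $O(\log k\cdot\log kd\cdot\log nkd)$ |
| arbitrary | quasi-polynomial | $O\!\left(\frac{\log n\,\log kd}{\log\log n}\right)$ | $O(\log n)$ |

Our lower bounds use one of two assumptions. The first, $\mathrm{NP}\not\subseteq\mathrm{BPQP}$, says that NP has no bounded-error randomized quasi-polynomial-time algorithms. The second, the randomized Exponential Time Hypothesis (ETH), excludes randomized $2^{o(m)}$-time algorithms for 3SAT with $m$ variables.

**Theorem 2.** *There is a constant $c_0>0$ with the following property. Fix $C\ge1$ and $\epsilon,\zeta\in(0,1)$, and let $\alpha=2^{(nkd)^C}$. In each row below, the assumption excludes a quasi-polynomial-time $(\nu,\alpha)$-bicriteria approximation.*

| instances | $\nu$ | assumption |
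|---|---|---|
| identical machines, $0/1$ weights, hierarchy a complete regular tree of height $h=\Theta(\log^\zeta d)$ | $c_0\,h\log kd$ | $\mathrm{NP}\not\subseteq\mathrm{BPQP}$ |
| Metric Quadratic Assignment | $(\log n)^{2-\epsilon}$ | $\mathrm{NP}\not\subseteq\mathrm{BPQP}$ |
| Metric Quadratic Assignment | $o(\log^2n/\log\log n)$ | randomized ETH |

The first row shows that the price of a hierarchy and the price of many weight functions multiply. The last rows of the two theorems match.

**Corollary 1.** *Under the randomized ETH, the load needed to approximate Metric Quadratic Assignment within a polylogarithmic factor in quasi-polynomial time is $\Theta(\log^2n/\log\log n)$. The same load is needed for an exponential factor.*

For polynomial time, a factor $\log\log n$ separates our upper and lower bounds on the load. We do not claim that the cost ratios are optimal. The hard instances of Metric Quadratic Assignment use numbers with polynomially many bits.

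The polynomial-time algorithm solves a linear program and rounds it along a hierarchy in two stages.

1. *Partition Stage:* At every node of the hierarchy, group the vertices into cells. Each cell has an anchor, a vertex that accompanies the members of the cell in the fractional solution. Conditioning on the anchor bounds the expected load that the cell puts on any machine.
2. *Assignment Stage:* Let the vertices walk from the root to the leaves. Members of one cell share their random choices, as in [15], while different cells are independent.

A vertex meets several anchors on its way down, and conditioning on all of them would need a linear program of superpolynomial size. We replace this conditioning by a linear score that involves only pairs of vertices. Each new anchor also adds a little slack to the score. This slack pays for the loss of concentration caused by splitting a cell.

For the lower bound we first build an instance with many weight functions. Whenever $\Phi$ groups of tasks share a subtree of machines, some weight function finds about $\Phi+\sqrt{\Phi t}$ groups sharing a subtree one level lower, where $t$ is a parameter. After $h$ levels the load is $\Omega(h^2t)$, while the instance has size $2^{O(ht)}$. We then show that a single unit weight in a deeper hierarchy can simulate all the weight functions. Composing a hard instance along a tree to obtain $\log^{2-\epsilon}$ hardness goes back to Halperin and Krauthgamer's work on Group Steiner Tree [13].

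### 2.2 Known Tools

The objects in the first three facts can be computed or sampled in polynomial time.

**Fact 1** ([6]). *For $r>0$, every $n$-point pseudometric $J$ has a random partition into clusters of diameter at most $r$ that separates each pair $u,v$ with probability $O(\log n)J(u,v)/r$.*

**Fact 2** ([8]). *Every $k$-point metric $\rho$ has a random hierarchy $T$ whose distances satisfy $\rho_T\ge\rho$ and $\mathbb E\rho_T\le O(\log k)\rho$ on every pair.*

**Fact 3** ([21]). *Every connected capacitated graph $G$ has a distribution over polynomially many polynomial-size trees with leaf set $V$, with the following properties. The capacity of a tree edge is that of the cut it induces in $G$. Tree nodes are mapped to vertices of $G$, each leaf to itself, and tree edges to paths joining the images of their ends. If each tree edge sends its capacity along its path, then each $e\in E$ carries $O(\log n)c(e)$ in expectation.*

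**Fact 4** ([19]). *For some constant $\eta\in(0,1)$, it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves at least an $\eta$ fraction of the edges monochromatic.*

## 3 Bicriteria Approximation Algorithm for Hierarchies

Let $T$ be a hierarchy of height $h$. Round its labels up to powers of two, contract tree edges whose ends have equal labels, and suppress nodes with one child. Distances change by a factor of at most $2$, and labels now at least halve from parent to child. We identify a node $b$ with the set of machines below it.

Our linear program is of Sherali–Adams type [24]. For each set $S$ of at most three vertices it has a probability distribution on maps $g:S\to M$, and these distributions agree on common subsets. We write $\tilde P$ and $\tilde E$ for probabilities and expectations under them. The program minimizes $\sum_{uv}c(uv)\tilde E\rho(g(u),g(v))$ subject to
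$$\sum_{v}w_j(v,i)\,\tilde P[g(v)=i,\ g(z)=i']\ \le\ \tilde P[g(z)=i']\qquad (z\in V;\ i,i'\in M;\ j\le d).\tag{1}$$
It has polynomial size and value at most OPT. Fix an optimal solution and let
$$x(v,b)=\tilde P[g(v)\in b],\qquad \delta_b(u,v)=\tilde P[\text{exactly one of }g(u),g(v)\text{ is in }b].$$
Summing (1) over $i'$ gives $\sum_v w_j(v,i)x(v,i)\le1$. Since labels decrease geometrically,
$$\sum_{b}\Delta(b)\sum_{b'\text{ child of }b}\delta_{b'}(u,v)\ \le\ 4\,\tilde E\rho_T(g(u),g(v)).\tag{2}$$
Set
$$H=\min\{h+2,\ \lceil\log_2(64k^2d)\rceil\},\qquad \varepsilon=\frac1{8H},\qquad\gamma=\frac{\varepsilon}{32}.$$

### 3.1 The Partition Stage

**Centers.** For a node $b$ and vertices with $x(\cdot,b)>0$, let
$$J_b(u,v)=\delta_b(u,v)\big/\tilde P[g(u)\in b\text{ or }g(v)\in b].$$
This is the Jaccard distance between two events. It satisfies the triangle inequality, because any three of these events lie in a common probability space.

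Apply Fact 1 to $J_b$ with $r=\varepsilon/2$, and choose a *center* in each cluster. At the root, where $J_b=0$, use a single cluster. If $z$ is the center of the cluster of $v$ at $b$, then $\delta_b(v,z)\le\frac\varepsilon2(x(v,b)+\delta_b(v,z))$. Hence
$$\delta_b(v,z)\le\varepsilon\,x(v,b),\qquad x(z,b)\le2x(v,b).\tag{3}$$

**Scores.** An *anchor* is a pair $(z,a)$ of a vertex and a node. For a list $\Lambda$ of at most $H$ anchors, define the *score*
$$\sigma_\Lambda(v,b)=\Big(\frac14+2\varepsilon|\Lambda|\Big)x(v,b)-\frac{|b|}{8k}-\sum_{(z,a)\in\Lambda}\tilde P[g(v)\in b,\ g(z)\notin a].$$
Scores can be negative. With the empty list, every vertex has score $1/8$ at the root.

**Lemma 1.** *Scores have the following properties.*

1. *$\sigma_\Lambda(v,b)\le x(v,b)/2$, and the score at an internal node is the sum of the scores at its children.*
2. *$|\sigma_\Lambda(u,b)-\sigma_\Lambda(v,b)|\le(H+1)\delta_b(u,v)$.*
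3. *If $z$ is the center of $v$ at $b$, then appending $(z,b)$ to $\Lambda$ raises the score of $v$ at $b$ by at least $\varepsilon x(v,b)$.*
4. *If $\sigma_\Lambda(v,i)>0$ at a leaf $i$, then $x(v,i)>1/(4k)$, and $\tilde P[g(v)=i,\ g(z)\in a]\ge x(v,i)/2$ for all $(z,a)\in\Lambda$.*

*Proof.* The coefficient of $x(v,b)$ is at most $1/2$, and every term is additive in $b$. This gives item 1. Replacing $v$ by $u$ changes each term by at most $\delta_b(u,v)$, as the distribution on $\{u,v,z\}$ shows. This gives item 2. In item 3 the increase is at least $2\varepsilon x(v,b)-\delta_b(v,z)$, and (3) applies. In item 4, each subtracted term must be smaller than $x(v,i)/2$. □

**Cells.** A *cell* at a node $b$ is a set of vertices together with a list $\Lambda$ and a threshold $\tau>0$. Draw independent uniform $\theta_1,\dots,\theta_H\in[0,1)$, and let $\Gamma_t=\{2^{\theta_t+r}:r\in\mathbb Z\}$.

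The subroutine $\mathrm{OPEN}(b,X,\Lambda)$ receives a set $X$ of vertices with $\sigma_\Lambda(\cdot,b)>0$. For each $v\in X$, it forms $\Lambda'$ by appending $(z,b)$ to $\Lambda$, where $z$ is the center of $v$ at $b$. It then finds the unique $\tau\in\Gamma_{|\Lambda'|}$ with
$$2\tau\le\sigma_{\Lambda'}(v,b)<4\tau.\tag{4}$$
The vertices of $X$ with the same $z$ and $\tau$ form a cell at $b$, with list $\Lambda'$ and threshold $\tau$.

We begin with $\mathrm{OPEN}(\text{root},V,\emptyset)$, which creates one cell, and proceed downward. Let $C$ be a cell at $b$ with list $\Lambda$ and threshold $\tau$. For each child $b'$ of $b$, let $C^+=\{v\in C:\sigma_\Lambda(v,b')>0\}$.

- If $|\Lambda|<H$, the vertices of $C^+$ with $\sigma_\Lambda(v,b')\ge\tau$ form the *continuing* cell at $b'$, which inherits $\Lambda$ and $\tau$. We call $\mathrm{OPEN}(b',X,\Lambda)$ on the set $X$ of remaining vertices of $C^+$.
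- If $|\Lambda|=H$, we call $C$ *exhausted*. Then all of $C^+$ continues as one cell at $b'$.

The cells at a node are disjoint, and each lies inside a cell at the parent node. Every member of a cell has positive score with respect to the list of that cell. If the cell is not exhausted, this score is at least $\tau$. Lists have length at most $h+1$, so no cell is exhausted when $H=h+2$.

### 3.2 The Assignment Stage

Give every cell at a non-root node an independent unit-rate Poisson process on $[0,1]\times[0,\infty)$. We call the two coordinates of a point its *mark* and its *time*.

All vertices start at the root. Suppose $v$ is at an internal node $b$, in a cell with list $\Lambda$. For each child $b'$ with $\sigma_\Lambda(v,b')>0$, the vertex $v$ belongs to exactly one cell at $b'$. A point of that cell's process is *relevant* to $v$ if its mark is at most $\sigma_\Lambda(v,b')$. The vertex moves to the child that has the earliest relevant point. Let $f(v)$ be the leaf it finally reaches.

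Only the first point between each two consecutive scores matters, so this takes polynomial time. We treat continuous random variables as exact. Polynomially many bits reproduce the outcome except with negligible probability.

Write $s^+=\max\{s,0\}$. By Lemma 1(1), the points relevant to $v$ arrive at total rate
$$\sum_{b'}\sigma_\Lambda(v,b')^+\ \ge\ \sigma_\Lambda(v,b)>0.\tag{5}$$
Let $p(v,b)$ be the probability that $v$ visits $b$, given the outcome of the partition stage.

**Lemma 2.** *If the cell of $v$ at $b$ has list $\Lambda$, then $p(v,b)\le8\sigma_\Lambda(v,b)$ and $p(v,b)\le2^{1-|\Lambda|}$.*

*Proof.* By (5), every child $b'$ satisfies $p(v,b')\le p(v,b)\,\sigma_\Lambda(v,b')^+/\sigma_\Lambda(v,b)$. The first bound follows by induction, since the initial score is $1/8$ and OPEN only raises scores.

Now suppose $v$ receives the list $\Lambda$ and threshold $\tau$ at $a$, and receives its next anchor at $a'$. The inequality telescopes to $p(v,a')/p(v,a)\le\sigma_\Lambda(v,a')/\sigma_\Lambda(v,a)<\tau/(2\tau)$. So every anchor after the first halves the probability. □

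### 3.3 Bounding the Cost

**Lemma 3.** *For all $u,v$, we have $\mathbb E\rho_T(f(u),f(v))\le O(H^2+H\log n)\cdot\tilde E\rho_T(g(u),g(v))$.*

*Proof.* Say that $u,v$ are *together* at $b$ if both visit $b$ and they share a cell there. They are together at the root. If $f(u)\ne f(v)$, the last node $b$ at which they are together is internal, and $\rho_T(f(u),f(v))\le\Delta(b)$. By (2), it suffices to show that a given internal node $b$ is this last node with probability $O(H^2+H\log n)\sum_{b'}\delta_{b'}(u,v)$, where $b'$ ranges over its children.

Fix the partition stage, and suppose $u,v$ share a cell at $b$ with list $\Lambda$. Let $s_u(b')=\sigma_\Lambda(u,b')^+$ and $s_v(b')=\sigma_\Lambda(v,b')^+$. Call $b'$ *splitting* if both numbers are positive and $u,v$ lie in different cells at $b'$. Let $Y_{b'}=\min\{s_u(b'),s_v(b')\}$ if $b'$ is splitting. Let $Y_{b'}=0$ otherwise, and also when $u,v$ share no cell at $b$.

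The two vertices stay together if the earliest point relevant to either of them is relevant to both. Points relevant to exactly one arrive at rate $\sum_{b'}(|s_u(b')-s_v(b')|+2Y_{b'})$. Points relevant to at least one arrive at rate at least $\sigma_\Lambda(v,b)$. These points are independent of the event that both vertices visit $b$, which has probability at most $8\sigma_\Lambda(v,b)$. By Lemma 1(2), the probability in question is at most
$$8\sum_{b'}\big((H+1)\delta_{b'}(u,v)+2Y_{b'}\big).$$

It remains to bound $\mathbb EY_{b'}$ over the partition stage. A split has one of two causes.

First, $u$ and $v$ may have different centers at $b'$. By Fact 1 this has probability $O(H\log n)\,\delta_{b'}(u,v)/x(v,b')$. Since $Y_{b'}\le x(v,b')$, it contributes $O(H\log n)\delta_{b'}(u,v)$.

Second, the current threshold may separate their scores, or (4) may give them different new thresholds. Let $\Lambda_t$ be the list of length $t$ that $u$ holds on the path from the root to $b'$, if there is one. Let $A_t=\sigma_{\Lambda_t}(u,b')$ and $B_t=\sigma_{\Lambda_t}(v,b')$. In both cases there is a $t$ such that $\min\{A_t,B_t\}\ge Y_{b'}>0$ and a point of $\Gamma_t$ lies between $A_t$ and $B_t$.

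The list $\Lambda_t$, and whether it exists, are determined by the clusters and by $\theta_1,\dots,\theta_{t-1}$. Given these, such a point of $\Gamma_t$ exists with probability at most $|\log_2(A_t/B_t)|$. Moreover,
$$\min\{A_t,B_t\}\,|\log_2(A_t/B_t)|\le2|A_t-B_t|\le2(H+1)\delta_{b'}(u,v).$$
Summing over $t\le H$, the second cause contributes $O(H^2)\delta_{b'}(u,v)$. □

### 3.4 Bounding the Load

Fix the outcome of the partition stage, a machine $i$ and an index $j$. Call a vertex *regular* if it belongs to a non-exhausted cell at $i$. A regular vertex belongs to a non-exhausted cell at every ancestor of $i$. Let $\omega_v=w_j(v,i)x(v,i)$.

Consider a non-exhausted cell $C$ at a node $b$ on the path from the root to $i$. Let it have list $\Lambda$, last anchor $(z,a)$ and threshold $\tau$. Define
$$\mu=\frac{2x(z,a)}{\tau},\qquad K=\frac1{1-2\gamma\mu}.$$
A continuing cell inherits both numbers. For a set $X$ of regular vertices of $C$, let $y(X)=\sum_{v\in X}\omega_v/\sigma_\Lambda(v,b)$.

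**Lemma 4.** *We have $y(X)\le\mu$ and $2\gamma\mu<1$. If $C$ was created by a call $\mathrm{OPEN}(b,\cdot,\Lambda^-)$, then every $v\in C$ satisfies*
$$K/\sigma_\Lambda(v,b)\le1/\sigma_{\Lambda^-}(v,b).\tag{6}$$

*Proof.* The list of a vertex $v\in X$ at $i$ contains $(z,a)$. Lemma 1(4), followed by (1) summed over $i'\in a$, gives
$$\sum_{v\in X}\omega_v\le2\sum_v w_j(v,i)\tilde P[g(v)=i,\ g(z)\in a]\le2x(z,a).$$
All scores in $C$ are at least $\tau$, so $y(X)\le\mu$.

If $C$ was created by OPEN, then $a=b$. By (4), (3) and Lemma 1(3),
$$2\gamma\mu\,\sigma_\Lambda(v,b)\le16\gamma\,x(z,b)\le\varepsilon\,x(v,b)\le\sigma_\Lambda(v,b)-\sigma_{\Lambda^-}(v,b).$$
Thus $(1-2\gamma\mu)\sigma_\Lambda(v,b)\ge\sigma_{\Lambda^-}(v,b)>0$. This proves (6) and $2\gamma\mu<1$. Continuing cells inherit the latter. □

Start the vertices of $X$ at $b$, and let $Z$ be the total weight $w_j(\cdot,i)$ of those that reach $i$. Write $F_b(X)=\mathbb Ee^{\gamma Z}$. The next bound does not deteriorate with the depth of the hierarchy.

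**Lemma 5.** $F_b(X)\le1+\gamma K\,y(X)$.

*Proof.* We use induction from $i$ upward. If $b=i$, Lemma 1(1) gives $Z\le y(X)\le\mu$. So $e^{\gamma Z}\le1/(1-\gamma y(X))\le1+\gamma Ky(X)$.

Otherwise let $b'$ be the child of $b$ toward $i$. The cells at $b'$ divide $X$ into a part $X_0$ in the continuing cell, possibly empty, and parts $X_1,X_2,\dots$ in newly opened cells. Let $X_r'\subseteq X_r$ be the set of vertices that move to $b'$, and put
$$Y_r=\sum_{v\in X_r'}\frac{\omega_v}{\sigma_\Lambda(v,b')},\qquad \Pi=\prod_{r\ge1}(1+\gamma Y_r).$$
By induction $F_{b'}(X_0')\le1+\gamma KY_0$, and $Y_0\le\mu$ by Lemma 4. By induction and (6), $F_{b'}(X_r')\le1+\gamma Y_r$ for $r\ge1$. Vertices in different cells at $b'$ use disjoint sets of Poisson processes from then on. Therefore
$$F_b(X)\le\mathbb E[(1+\gamma KY_0)\Pi]\le1+\gamma K\,\mathbb EY_0+(1+\gamma K\mu)(\mathbb E\Pi-1).\tag{7}$$

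Let $R_v$ be the time of the earliest point relevant to $v$ in the step from $b$. It is exponential, with mean at most $1/\sigma_\Lambda(v,b)$ by (5). Let $\mathcal G$ consist of the processes at the children of $b$ other than $b'$. Let $T_v\in(0,\infty]$ be the earliest time of a point of $\mathcal G$ relevant to $v$. With $s=\sigma_\Lambda(v,b')$,
$$\Pr[v\text{ moves to }b'\mid\mathcal G]=1-e^{-sT_v}=s\,\mathbb E[R_v\mid\mathcal G].$$
Hence $\mathbb E[Y_r\mid\mathcal G]=\sum_{v\in X_r}\omega_v\mathbb E[R_v\mid\mathcal G]$. In particular $\mathbb EY_0\le y(X_0)$.

Let $W=\sum_{v\in X\setminus X_0}\omega_vR_v$, so that $\mathbb EW\le y(X\setminus X_0)\le\mu$. Given $\mathcal G$, the variables $Y_r$ are independent. With Jensen's inequality this gives
$$\mathbb E\Pi\le\mathbb E\exp(\gamma\,\mathbb E[W\mid\mathcal G])\le\mathbb Ee^{\gamma W}.$$
Unless $W=0$, the variable $W/\mathbb EW$ is a convex combination of exponentials of mean $1$. By convexity, however these depend on each other, $\mathbb Ee^{\gamma W}\le1/(1-\gamma\,\mathbb EW)$. So $\mathbb E\Pi-1\le\gamma\,y(X\setminus X_0)/(1-\gamma\mu)$.

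Finally, $(1+\gamma K\mu)/(1-\gamma\mu)=K$. The right side of (7) is thus at most $1+\gamma Ky(X_0)+\gamma Ky(X\setminus X_0)$. □

**Lemma 6.** *With probability at least $3/4$, $\mathrm{load}(f)\le1+256H\ln(16kd)$.*

*Proof.* Apply Lemma 5 at the root to the set of all regular vertices. Inequality (6) and $\sum_v\omega_v\le1$ give $\mathbb Ee^{\gamma Z}\le1+8\gamma\le2$. So $Z>\gamma^{-1}\ln(16kd)$ has probability at most $1/(8kd)$.

Any other vertex that can reach $i$ lies in an exhausted cell at $i$. Such vertices exist only if $2^H\ge64k^2d$. By Lemmas 2 and 1(4), each of them has $p(v,i)\le2^{1-H}\le8k2^{-H}x(v,i)$. Their expected total weight on $i$ is at most $1/(8kd)$, so this weight exceeds $1$ with probability at most $1/(8kd)$. A union bound over the $kd$ pairs $(i,j)$ completes the proof. □

By Lemma 3 and Markov's inequality, the cost is $O(H^2+H\log n)\,\mathrm{OPT}$ with probability at least $3/4$. Since $H=O(\min\{h,\log kd\})$, this and Lemma 6 prove the first row of Theorem 1.

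## 4 Generalization to Arbitrary Metrics

### 4.1 Polynomial Time

Solve the linear program for $\rho$, sample a hierarchy $T$ by Fact 2, and round along $T$. Whatever the height of $T$, we have $H=O(\log kd)$. Lemma 6 gives load $O(\log^2kd)$. Lemma 3 and Fact 2 give expected cost $O(\log k)\cdot O(H^2+H\log n)\cdot\mathrm{OPT}$. Markov's inequality now proves the second row of Theorem 1.

### 4.2 Quasi-Polynomial Time

With more time we can afford true conditioning. The argument combines known techniques for rounding along shallow trees [5,9,10,11]; see [4] for a general framework. We include it because it meets our lower bound.

Take the trees of Fact 3. If $G$ is disconnected, apply the fact to each component, sample a tree for each, and join them by edges of capacity zero. Give weight zero to the tree nodes outside $V$. The triangle inequality has two consequences. Every map of a tree costs at least as much as its restriction costs in $G$. Also, the optimal map of $G$ extends to the tree, through the map from tree nodes to vertices, at expected cost $O(\log n)\mathrm{OPT}$. It therefore suffices to map a sampled tree at expected cost no more than its optimum.

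Let $R=\max\{2,\lceil\log_2n\rceil\}$. A subtree $P$ has a set $S_P$ of at most $R$ nodes whose removal leaves components of size at most $|P|/R$. Applying this recursively gives a family of *pieces* $P$ on $D=O(\log n/\log\log n)$ levels. Let $A_P$ be the union of the sets $S_{P'}$ over the pieces $P'$ that strictly contain $P$. Both ends of each tree edge lie in a common set $A_P\cup S_P$.

Solve the linear program with consistent distributions on all sets of at most $RD+1$ nodes. In place of (1), require that every expected load be at most $1$ conditioned on any assignment to at most $RD$ nodes. This takes quasi-polynomial time. Going from the top, sample the machines of $S_P$ conditioned on those of $A_P$, independently for different pieces. Each set $A_P\cup S_P$ receives its prescribed distribution, so the expected cost equals the value of the program.

Fix $i$ and $j$. Let $Z_P$ be the $j$-th weight that $P$ puts on $i$, and let $m_P$ be its expectation in the program given the assignment to $A_P$. Put $\gamma_r=1/(D+1-r)$. We claim that if the recursion on $P$ has at most $r$ levels, then, given the assignment to $A_P$,
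$$\mathbb Ee^{\gamma_0Z_P}\le1+\gamma_rm_P.$$
Condition also on the assignment to $S_P$. Let $y$ be the weight that $S_P$ puts on $i$, plus the sum of $m_{P'}$ over the components $P'$ of $P\setminus S_P$. The program guarantees $y\le1$. By induction and independence, the conditional expectation is at most
$$e^{\gamma_{r-1}y}\le1+\frac{\gamma_{r-1}}{1-\gamma_{r-1}}\,y=1+\gamma_ry.$$
The average of $y$ is $m_P$, and the claim follows.

For the whole tree the claim gives $\mathbb Ee^{Z/(D+1)}\le2$. So the load is $O(D\log kd)$ with probability at least $3/4$. Together with Markov's inequality for the cost, this completes the proof of Theorem 1. □

## 5 Lower Bounds

We need a small family of sign patterns, one of which correlates well with any given sparse integer vector. The proof uses the fourth moment method [7].

**Lemma 7.** *Let $\Omega$ be a finite set with $|\Omega|\ge 2$, let $t$ be a power of two, and let $K_0\ge2$. There is an explicit family $\mathcal F$ of $2^t(K_0t\log|\Omega|)^{O(1)}$ functions $\Omega\to\{\pm1\}$, including both constant functions, with the following property. For every $D:\Omega\to\mathbb Z$ with $K\le K_0$ nonzero values, some $s\in\mathcal F$ satisfies*
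$$\sum_{\omega\in\Omega}s(\omega)D(\omega)\ge\frac{K}{\sqrt{3(1+K/t)}}.$$

*Proof.* Identify the elements of $\Omega$ with distinct polynomials over $\mathbb F_2$ of degree less than $b=\lceil\log_2|\Omega|\rceil$. Let $\mathbb F$ be the smallest field of characteristic two with more than $\max\{t,bK_0^2\}$ elements. Fix maps $\pi:\mathbb F\to[t]$ and $\pi':\mathbb F\to\{\pm1\}$, each with fibers of equal size. The family consists of the functions
$$s(\omega)=z_{\pi(P(\omega(\xi)))}\cdot\pi'(P'(\omega(\xi))),$$
counted with multiplicity. Here $\xi\in\mathbb F$, $z\in\{\pm1\}^t$, and $P,P'$ are polynomials over $\mathbb F$ of degree at most $1$ and $3$ respectively.

Some $\xi$ gives distinct values $\omega(\xi)$ on the support of $D$. Fix it, and choose $P,P'$ at random. The support is then hashed pairwise independently into $t$ buckets, and receives 4-wise independent signs. Let $K_r$ be the size of bucket $r$, and $S_r$ the signed sum of $D$ over it. The best choice of $z$ achieves $\sum_r|S_r|$.

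Hölder's inequality gives $\mathbb E|S|\ge(\mathbb ES^2)^{3/2}/(\mathbb ES^4)^{1/2}$. For fixed $P$ we have $\mathbb ES_r^2\ge K_r$ and $\mathbb ES_r^4\le3(\mathbb ES_r^2)^2$, so $\mathbb E|S_r|\ge\sqrt{K_r/3}$. With $\kappa=K/t$ we have $\mathbb EK_r=\kappa$ and $\mathbb EK_r^2\le\kappa+\kappa^2$. The same inequality then gives $\mathbb E\sqrt{K_r}\ge\kappa/\sqrt{1+\kappa}$. Now sum over the $t$ buckets. □

### 5.1 Many Weight Functions

Let $G_0$ be a graph from Fact 4, with $N$ vertices and edges in total, and let $\beta=\eta/48$. The construction has two parameters, an integer $h$ and a power of two $t$, which satisfy
$$t\ge\log_2(Nh),\qquad h\ge2\lceil\beta^{-1}\log_2t\rceil.\tag{8}$$
Let $L=\lceil\beta^2h^2t/36\rceil$, and let $q$ be the least power of three with $q\ge6L$.

**Vertices and machines.** Let $A$ be a vector space over $\mathbb F_3$ with $q$ elements, which we call *colors*. Every two colors lie on exactly one affine line. A line has three points, and each parallel class of lines partitions $A$.

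The alphabet $U$ consists of the colors and of all pairs $(\ell,y)$, where $\ell$ is a line and $y$ is a vertex or an edge of $G_0$. For an edge $e=yy'$ of $G_0$, let
$$\ell[e]=\{(\ell,y),(\ell,y'),(\ell,e)\}.$$
The vertices of our instance are the words in $U^h$. The machines are the words in $A^h$, so $k=q^h$.

**Weights.** Let $\Omega$ be the set of pairs $(p,\ell)$, where $p$ is a word over $U$ of length less than $h$ and $\ell$ is a line. Take $\mathcal F$ from Lemma 7 with $K_0=2L$.

A *test* is a triple $(\mathcal L,e,s)$ of a parallel class, an edge of $G_0$ and a function $s\in\mathcal F$. It *selects* $q$ letters to follow a word $p$. For each $\ell\in\mathcal L$, it selects the three letters of $\ell[e]$ if $s(p,\ell)=1$, and the three letters of $\ell$ if $s(p,\ell)=-1$.

A sequence of $r$ tests selects the word $a_1\cdots a_r$ if, for each $r'\le r$, test number $r'$ selects $a_{r'}$ to follow $a_1\cdots a_{r'-1}$. Each sequence of $h$ tests defines a weight function, the indicator of the words it selects. Every weight function has total $q^h=k$, so the machines are identical.

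By (8), $|U|=2^{O(t)}$ and there are $2^{\Theta(t)}$ tests. Hence
$$d=2^{\Theta(ht)},\qquad n,k\le2^{O(ht)},\qquad L=\Theta(h\log kd),\tag{9}$$
with absolute constants.

Write $\mathrm{lcp}$ for the length of the longest common prefix. A map $\varphi$ between sets of words is *prefix-preserving* if $\mathrm{lcp}(\varphi(a),\varphi(a'))\ge\mathrm{lcp}(a,a')$ for all $a,a'$. A prefix-preserving map $U^h\to A^h$ is the same thing as a family of colorings $\chi_p:U\to A$, one for each word $p$ of length less than $h$. Letter $r$ of $\varphi(a)$ is $\chi_{a_1\cdots a_{r-1}}(a_r)$. Such a map also acts on shorter words.

**Lemma 8.** *If $G_0$ is 3-colorable, some prefix-preserving map has load $1$.*

*Proof.* We use the same coloring $\chi$ for every $p$. It is the identity on $A$. For each line $\ell$, it colors the letters $(\ell,y)$ by a proper coloring of $G_0$ with the three points of $\ell$, and gives each edge the color missing from its ends. Then $\chi$ maps both $\ell$ and $\ell[e]$ bijectively onto $\ell$. So the $q$ letters selected by any test get distinct colors, and the words selected by any $h$ tests go to distinct machines. □

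**Lemma 9.** *If every 3-coloring of $G_0$ leaves at least an $\eta$ fraction of the edges monochromatic, then every prefix-preserving map has load at least $L$.*

*Proof.* Fix such a map. Let $\Phi_r$ be the largest number of words of length $r$ that are selected by one sequence of $r$ tests and have the same image. Then $\Phi_0=1$, and $\Phi_h$ is the load. Any test extends $\Phi_r$ such words to $q\Phi_r$ words with at most $q$ images, so $\Phi_{r+1}\ge\Phi_r$. Assume for contradiction that $\Phi_h<L$. We show that
$$\Phi_{r+1}\ge\Phi_r+\beta\min\{\Phi_r,\sqrt{\Phi_rt}\}\qquad(0\le r<h).\tag{10}$$

Let $P$ be a set of $\Phi=\Phi_r$ words as in the definition, and let $p\in P$. A test with $s\equiv-1$ selects exactly $A$. So $\chi_p$ gives any one color to at most $\Phi_{r+1}<q/6$ letters of $A$. A random pair of distinct letters of $A$ is therefore monochromatic with probability at most $1/6$. It follows that at least half of the lines receive three distinct colors.

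Let $\ell$ be such a line. Call $(p,\ell,e)$ a *mismatch* if $\chi_p$ gives $\ell$ and $\ell[e]$ different multisets of colors. Color each vertex $y$ of $G_0$ by $\chi_p(\ell,y)$, replacing any color outside $\chi_p(\ell)$ by one inside it. This is a 3-coloring, and each of its monochromatic edges yields a mismatch. So at least an $\eta$ fraction of the edges yield mismatches. By averaging, there are a class $\mathcal L$ and an edge $e$ for which at least $\eta\Phi q/6$ of the $\Phi q/3$ pairs $(p,\ell)\in P\times\mathcal L$ have different multisets.

Fix $\mathcal L$ and $e$. For a color $x$ and $(p,\ell)\in P\times\mathcal L$, let $n_x^+(p,\ell)$ and $n_x^-(p,\ell)$ count the letters of $\ell[e]$ and of $\ell$, respectively, to which $\chi_p$ gives color $x$. Define
$$D_x=n_x^+-n_x^-,\qquad m_x=\tfrac12\sum_{P\times\mathcal L}(n_x^++n_x^-),$$
and extend $D_x$ by zero to all of $\Omega$. Let $K_x$ be the size of its support. Over the $q$ colors, the average of $m_x$ is $\Phi$ and the average of $K_x$ is at least $\eta\Phi/6$.

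The test $(\mathcal L,e,s)$ selects exactly $m_x+\frac12\sum_\omega s(\omega)D_x(\omega)$ extensions of words of $P$ whose last letter gets color $x$. These extensions have the same image, so their number is at most $\Phi_{r+1}$. Averaging over the two constant functions $s$ gives $m_x\le\Phi_{r+1}$. Hence $K_x\le2m_x\le2\Phi_{r+1}\le K_0$. Lemma 7 now gives, for every $x$,
$$\Phi_{r+1}\ge m_x+\frac{K_x}{2\sqrt{3(1+2\Phi_{r+1}/t)}}.$$
If $\Phi_{r+1}\ge2\Phi$, then (10) holds. Otherwise the denominator is at most $8\sqrt{\max\{1,\Phi/t\}}$, and averaging over $x$ proves (10).

By (10), $\Phi_r$ grows by a factor $1+\beta$ in each step until it reaches $t$. By (8) this takes at most $h/2$ steps. From then on, (10) implies $\sqrt{\Phi_{r+1}}\ge\sqrt{\Phi_r}+\beta\sqrt t/3$. Thus $\Phi_h\ge\beta^2h^2t/36$. Since $\Phi_h$ is an integer, $\Phi_h\ge L$, a contradiction. □

### 5.2 A Single Weight Function

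We now encode the index of a weight function in the shape of a subtree. For $j\in[d]$ and $y,z\in[L]$, let $\mathrm{tail}(j,y,z)$ be the word of length $2d$ with $y$ in position $j$, with $z$ in position $2d+1-j$, and with blanks elsewhere. The new instance has

- a point $i\cdot j\cdot\mathrm{tail}(j,y,z)$ for every machine $i\in A^h$ and all $j,y,z$;
- a vertex $a\cdot j\cdot\mathrm{tail}(j,y,z)$ of unit weight for every $a\in U^h$ and $j$ with $w_j(a)=1$, and all $y,z$.

Here the dots denote concatenation, and $j$ is a single letter. There are $kdL^2=2^{\Theta(ht)}$ points and equally many vertices.

**Lemma 10.** *Under the hypothesis of Lemma 8, the new instance has a prefix-preserving bijection. Under the hypothesis of Lemma 9, all its prefix-preserving maps have load at least $L$.*

*Proof.* For the first claim, apply the map of Lemma 8 to the first $h$ letters and keep the other letters.

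For the second, suppose a prefix-preserving map has load less than $L$. Its action on the first $h$ letters defines partial colorings $\chi_p$. Complete them arbitrarily, to get a prefix-preserving $\varphi:U^h\to A^h$. The *block* of $L^2$ vertices that begin with $a\cdot j$ is mapped to points that begin with $\varphi(a)\cdot j'$, for a single $j'$.

Suppose $j'<j$. The tails in the block agree in positions $1,\dots,j-1$, so their images agree in position $j'$. The block then occupies at most $L$ points, which gives load at least $L$.

Suppose $j'>j$. The $L$ vertices of the block with a given $y$ agree in tail positions $1,\dots,2d-j$. These positions include both $j'$ and $2d+1-j'$, so all $L$ vertices go to one point.

Hence $j'=j$ for every block. By Lemma 9, there are $i$ and $j$ such that $L$ words $a$ satisfy $w_j(a)=1$ and $\varphi(a)=i$. Their blocks put $L^3$ vertices on $L^2$ points, a contradiction. □

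### 5.3 Proof of Theorem 2

In both constructions the vertices and machines are words of a common length $\lambda$, namely $h$ or $h+1+2d$. Let $B=\lceil\alpha\rceil n^2$, with $n$ and $\alpha$ taken for the instance at hand. Join every two vertices, and for $u\ne v$ and $i\ne i'$ set
$$c(uv)=B^{\mathrm{lcp}(u,v)},\qquad\rho(i,i')=B^{\lambda-\mathrm{lcp}(i,i')}.$$
The metric $\rho$ is a hierarchy. In the first construction it is the complete $q$-ary tree of height $h$. Either instance can be written down in time $2^{O(ht)}$.

A prefix-preserving map costs less than $n^2B^\lambda$. Any other map costs at least $B^{\lambda+1}$. So if $G_0$ is 3-colorable, a $(\nu,\alpha)$-bicriteria approximation with $\nu<L$ returns, with probability at least $1/2$, a prefix-preserving map of load less than $L$. In the other case of Fact 4 no such map exists. Running the algorithm for its time bound and checking its output therefore decides the problem of Fact 4. For a quasi-polynomial-time algorithm, this takes time $\exp((ht)^{O(1)})$.

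Let $t$ be the power of two in $[2\log_2N,4\log_2N)$. Both choices of $h$ below satisfy (8) for large $N$.

For the first two rows, take $h=\lceil t^{\zeta/(1-\zeta)}\rceil$. The time is then quasi-polynomial in $N$. By (9), $h=\Theta(\log^\zeta d)$ and $L>c_0h\log kd$ for a small absolute constant $c_0$. This proves the first row. In the second construction $\log n=\Theta(ht)$, so $L=\Omega(\log^{1+\zeta}n)$. Choosing $\zeta>1-\epsilon$ proves the second row.

For the third row, let $G_0$ come from a 3SAT formula with $m$ variables, so that $N=m^{O(1)}$. Take $h=\lceil N^\kappa\rceil$, with a constant $\kappa>0$ small enough that the time is $2^{o(m)}$. Then $\log\log n=\Omega(\kappa t)$, and
$$L=\Omega(h^2t)=\Omega\!\left(\frac{\log^2n}{t}\right)=\Omega\!\left(\frac{\kappa\log^2n}{\log\log n}\right).$$
This exceeds any $\nu=o(\log^2n/\log\log n)$ for large $n$, contradicting the randomized ETH. □

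## References

1. A. Amir, J. Ficler, R. Krauthgamer, L. Roditty, and O. Sar Shalom. Multiply balanced $k$-partitioning. In *LATIN*, 2014.
2. K. Andreev and H. Räcke. Balanced graph partitioning. *Theory of Computing Systems*, 39(6):929–939, 2006.
3. M. Andrews, M. Hajiaghayi, H. Karloff, and A. Moitra. Capacitated metric labeling. In *SODA*, 2011.
4. É. Bamas, S. Li, and L. Rohwedder. Randomized rounding over dynamic programs. Preprint, 2025.
5. N. Bansal, K.-W. Lee, V. Nagarajan, and M. Zafer. Minimum congestion mapping in a cloud. In *PODC*, 2011.
6. Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. In *FOCS*, 1996.
7. B. Berger. The fourth moment method. *SIAM J. Comput.*, 26(4), 1997.
8. J. Fakcharoenphol, S. Rao, and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *J. Comput. Syst. Sci.*, 69(3), 2004.
9. F. Grandoni, B. Laekhanukit, and S. Li. $O(\log^2k/\log\log k)$-approximation algorithm for directed Steiner tree: a tight quasi-polynomial-time algorithm. In *STOC*, 2019.
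10. X. Guo, G. Kortsarz, B. Laekhanukit, S. Li, D. Vaz, and J. Xian. On approximating degree-bounded network design problems. In *APPROX*, 2020.
11. A. Gupta, K. Talwar, and D. Witmer. Sparsest cut on bounded treewidth graphs: algorithms and hardness results. In *STOC*, 2013.
12. M. Hajiaghayi, T. Johnson, M. R. Khani, and B. Saha. Hierarchical graph partitioning. In *SPAA*, pages 51–60, 2014.
13. E. Halperin and R. Krauthgamer. Polylogarithmic inapproximability. In *STOC*, 2003.
14. D. G. Harris and A. Srinivasan. The Moser–Tardos framework with partial resampling. *J. ACM*, 66(5), 2019.
15. J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. *J. ACM*, 49(5), 2002.
16. R. Krauthgamer, J. Naor, and R. Schwartz. Partitioning graphs into balanced components. In *SODA*, pages 942–949, 2009.
17. K. Makarychev and Y. Makarychev. Nonuniform graph partitioning with unrelated weights. In *ICALP*, 2014. arXiv:1401.0699.
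18. J. Naor and R. Schwartz. Balanced metric labeling. In *STOC*, 2005.
19. E. Petrank. The hardness of approximation: gap location. *Computational Complexity*, 4, 1994.
20. M. Queyranne. Performance ratio of polynomial heuristics for triangle inequality quadratic assignment problems. *Operations Research Letters*, 4(5), 1986.
21. H. Räcke. Optimal hierarchical decompositions for congestion minimization in networks. In *STOC*, pages 255–264, 2008.
22. H. Räcke and R. Stotz. Improved approximation algorithms for balanced partitioning problems. In *STACS*, 2016.
23. S. Sandeep. Almost optimal inapproximability of multidimensional packing problems. In *FOCS*, 2021. arXiv:2101.02854.
24. H. D. Sherali and W. P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM J. Discrete Math.*, 3(3), 1990.
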